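# A Critical Connection Radius for Link Scheduling with Graph Neural Networks on Noisy Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) for wireless link scheduling have been analyzed by modeling the network as a grid whose users are moved by Gaussian noise. That analysis bounds how much a fixed GNN changes between the two graphs. We ask whether the noisy grid can be scheduled as well as the grid at the same depth, and show that the answer depends on the connection radius $r$. On the grid, the best $R$-hop scheduler misses the optimal sum rate by $\Theta(R^{-2})$ per user. For noise level $\sigma\to0$ and depth $R=e^{t/\sigma^2}$, we determine the exponent of this gap on the noisy grid. There is a critical radius $r_c$ between $1.11$ and $1.12$ grid spacings. For $r_c<r<\sqrt2$, the gap is $R^{-2+o(1)}$ for every $t>0$. For $1<r<r_c$, there is an exponentially long range of depths in which it decays only like $1/R$. At the end of this range it drops by an exponentially large factor.

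## I. Introduction

Transferability results allow a scheduling policy to be designed on a simple network and deployed on a complicated one. Garcia Camargo, Wang and Ribeiro [1] study GNNs on the conflict graphs of grids and of noisy grids, in which users are displaced and then linked within a fixed radius. They bound the change in the output of a GNN when the two conflict graphs are close in operator norm. The follow-up [2] also examines experimentally how performance varies with the noise.

The size-transfer theorem of [1] takes a small training loss as a hypothesis. It does not say how small the loss can be at a given depth, or whether noise makes small losses harder to reach. Under primary interference a schedule is a matching [4], so this is a question about local algorithms for maximum matching. General algorithms use short augmenting paths or cut the graph into clusters [5]–[7]. In the plane, cells of diameter $R$ guarantee a loss of order $1/R$. We know of no earlier sharp estimate for noisy grids.

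In this work we find the exponent of the best possible loss (Section IV). It is decided by a competition between two rare defects (Section III). Broken links can strand a user of one checkerboard color, and the resulting imbalance between colors grows with the region considered. Diagonal links join users of equal color and can absorb that imbalance. The connection radius determines which defect is more common. The scheduler that attains our bound sees only the conflict graph and independent random inputs.

Several ingredients come from earlier work. Color imbalance as a source of unmatched vertices is central to the computational study of diluted lattices in [8]; see [9] for nonbipartite lattices and [10] for diagonal dimers. Square-root fluctuations and multiscale transport are familiar from optimal matching [11]. We use height functions [12], the rarity of phase singularities in smooth Gaussian fields [13], and the odd-torus obstruction to local perfect matchings [14]. Our contributions are the critical radius, the exact exponents, and the jump.

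## II. Link Scheduling on Conflict Graphs

### A. Noisy Grids

Fix $1<r<\sqrt2$. The user with site $x\in\mathbb Z^2$ has position $z_x=x+\xi_x$, where the $\xi_x\sim\mathcal N(0,\sigma^2\mathbf I_2)$ are independent. The graph $G$ links users whose positions are within distance $r$. For $\sigma=0$ it is the square grid. A link that is not a grid edge is called *extra*. We color the sites as a checkerboard, with $\chi(x)=1$ on black sites and $\chi(x)=-1$ on white sites.

The conflict graph is the line graph of $G$, with adjacency matrix $\mathbf A$. For a binary schedule $\mathbf p$, the successful links are given by $\mathbf p\odot[\mathbf 1-\mathbf A\mathbf p]_+$. They form a matching. A user with no successful link is *idle*. We study the sum-rate objective of [1] without minimum-rate constraints.

### B. Local Schedulers and the Optimality Gap

Give each link an independent uniform input. An *$R$-hop scheduler* $\Phi$ decides whether a link transmits as a measurable function of the link's radius-$R$ neighborhood in the conflict graph, together with the inputs there. It may depend on $r$ and $\sigma$.

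This is the class of $R$-round message-passing networks with unrestricted update functions (compare [15]). It contains every thresholded GNN with such inputs whose filter degrees sum to at most $R$.

Let $\iota(\Phi)$ be the probability that a given user is idle. Let $\operatorname{def}(H)$ be the number of vertices missed by a maximum matching of $H$, and let $G_n$ be the subgraph induced by an $n\times n$ square of sites. Define

$$
\iota^\star=\lim_{n\to\infty}\frac{\mathbb E\operatorname{def}(G_n)}{n^2},\qquad g_\sigma(R)=\inf_\Phi\iota(\Phi)-\iota^\star .
$$

The limit exists by subadditivity. The gap $g_\sigma(R)\ge0$ is twice the sum rate per user that the best $R$-hop scheduler loses on a large network.

## III. Defects of a Noisy Grid

The *energy* of a displacement field is $\mathcal E(\xi)=\frac12\sum_x|\xi_x|^2$. A local defect whose least energy is $E$ has probability $e^{-(E+o(1))/\sigma^2}$. The cheapest extra link is a diagonal, with energy

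$$
b=b(r)=\tfrac14(\sqrt2-r)^2 .
$$

Call a grid edge *stretched* if its ends are at distance at least $r$. A *violator* is a finite set $S$ of sites of one color that has fewer than $|S|$ neighbors through unstretched grid edges. Put

$$
a=a(r)=\inf\{\mathcal E(\xi):\xi\text{ has a violator}\}.
$$

**Theorem 1.** *The infimum is attained, and $0<a(r)\le2(r-1)^2$. There is $r_c\in[1.11,1.12]$ such that $a<b$ for $r<r_c$ and $a>b$ for $r>r_c$.*

*Proof.* See Appendix A. ∎

## IV. Transferability of Optimality

Defects are exponentially rare in $1/\sigma^2$, so we measure depth on that scale.

**Theorem 2.** *Fix $1<r<\sqrt2$ and $t>0$, and let $R=\lfloor e^{t/\sigma^2}\rfloor$. If $a<b$, assume $t\ne b-a/2$. Then*

$$
\lim_{\sigma\to0}-\sigma^2\log g_\sigma(R)=
\begin{cases}
t+a/2,& a/2<t<b-a/2,\\
2t,&\text{otherwise.}
\end{cases}
$$

*Proof.* See Appendices B–D. ∎

A region of side $R$ has a color imbalance of about $Re^{-a/2\sigma^2}$ and contains about $R^2e^{-b/\sigma^2}$ diagonals. The first case of Theorem 2 occurs when the imbalance exceeds both one and the number of diagonals. Otherwise the loss is of the order of one user per region, which parity makes unavoidable.

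For $r<r_c$, the exponent jumps from $b$ to $2b-a$ at $t=b-a/2$. Comparing with the grid answers our question.

**Theorem 3.** *On the grid, $g_0(R)=\Theta(R^{-2})$. Let $R=\lfloor e^{t/\sigma^2}\rfloor$ and $\sigma\to0$.*

1. *If $r_c<r<\sqrt2$, then $g_\sigma(R)/g_0(R)=R^{o(1)}$ for every $t>0$.*
2. *If $1<r<r_c$, the interval $(a/2,\,b-a/2)$ is nonempty, and for $t$ in it, $g_\sigma(R)/g_0(R)=R^{1-a/(2t)+o(1)}$.*

*Proof.* See Appendix E. ∎

For $r<r_c$, the fraction of links that differ from the grid tends to zero exponentially fast. Even so, there are depths at which every GNN, however wide and however trained, has a gap exponentially larger than the best gap on the grid.

## V. Numerical Values

Just before the jump, the gap is $R^{-\gamma+o(1)}$ with $\gamma$ approaching $b/(b-a/2)$. Theorem 1 gives the following bounds.

| $r$ | $b$ | $a$ at most | $b/(b-a/2)$ at most |
|---|---|---|---|
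| 1.02 | 0.03885 | 0.0008 | 1.011 |
| 1.05 | 0.03316 | 0.0050 | 1.082 |
| 1.10 | 0.02468 | 0.0200 | 1.682 |

As $r\downarrow1$ this exponent tends to $1$, so the generic $1/R$ guarantee becomes essentially tight. The radius $r=1.2$ used to generate the grids in [3] lies above $r_c$.

## VI. Conclusions

Whether a slightly noisy grid is as easy to schedule as a grid depends on the connection radius, with a sharp transition between $1.11$ and $1.12$ spacings. Our results determine exponents. They leave open the subexponential factors, the behavior exactly at the jump, and the limit $R\to\infty$ at fixed noise. The lower bounds apply to the GNNs of [1] with independent random inputs. The upper bounds use general message passing, and we do not show that training attains them.

## References

[1] R. Garcia Camargo, Z. Wang and A. Ribeiro, "Limit analysis of graph neural networks with wireless conflict graphs," arXiv:2606.03794.

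[2] R. Garcia Camargo, Z. Wang and A. Ribeiro, "Scalability of graph neural network policies in wireless communication networks," arXiv:2609.06066.

[3] R. Garcia Camargo, Z. Wang, N. NaderiAlizadeh and A. Ribeiro, "Wireless link scheduling with state-augmented graph neural networks," arXiv:2505.07598.

[4] B. Hajek and G. Sasaki, "Link scheduling in polynomial time," *IEEE Trans. Inf. Theory*, 1988.

[5] G. Even, M. Medina and D. Ron, "Distributed maximum matching in bounded degree graphs," arXiv:1407.7882.

[6] D. G. Harris, "Distributed local approximation algorithms for maximum matching in graphs and hypergraphs," arXiv:1807.07645.

[7] A. Czygrinow, M. Hańćkowiak and W. Wawrzyniak, "Fast distributed approximations in planar graphs," *DISC*, 2008.

[8] R. Bhola, S. Biswas, M. M. Islam and K. Damle, "Dulmage–Mendelsohn percolation," arXiv:2007.04974.

[9] R. Bhola and K. Damle, "Chaotic percolation in the random geometry of maximum-density dimer packings," arXiv:2311.05634.

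[10] F. Nakano and T. Sadahiro, "A bijection theorem for domino tiling with diagonal impurities," arXiv:0907.3252.

[11] M. Ajtai, J. Komlós and G. Tusnády, "On optimal matchings," *Combinatorica*, 1984.

[12] W. P. Thurston, "Conway's tiling groups," *Amer. Math. Monthly*, 1990.

[13] M. V. Berry and M. R. Dennis, "Phase singularities in isotropic random waves," *Proc. R. Soc. A*, 2000.

[14] S. Gao, S. Jackson, E. Krohne and B. Seward, "Continuous combinatorics of abelian group actions," arXiv:1803.03872.

[15] A. Loukas, "What graph neural networks cannot learn: depth vs width," *ICLR*, 2020.

[16] H. Whitney, "Congruent graphs and the connectivity of graphs," *Amer. J. Math.*, 1932.

[17] L. Lovász and M. D. Plummer, *Matching Theory*, 1986.

## Appendix

### A. Proof of Theorem 1

Write $\delta=r-1$ and $\|\xi\|^2=2\mathcal E(\xi)$. A grid edge $xy$ is stretched exactly when

$$
2\langle y-x,\xi_y-\xi_x\rangle+|\xi_y-\xi_x|^2\ge r^2-1. \tag{1}
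$$

This forces $|\xi_y-\xi_x|\ge\delta$, so at most $8\|\xi\|^2/\delta^2$ edges are stretched.

**Minimal violators.** Let $S$ be an inclusion-minimal violator and $T$ its set of neighbors through unstretched edges. By minimality, $|T|=|S|-1$, the set $S\cup T$ is connected, and each site of $T$ has at least two neighbors in $S$.

Let $F$ be the set of grid edges from $S$ to the complement of $T$. These are all stretched. Let $F'$ be the set of grid edges from $T$ to the complement of $S$. Counting degrees gives $|F|=4+|F'|$. Hence $S\cup T$ has at most $2|F|$ boundary edges, and its diameter is at most $|F|$.

Under an energy bound there are therefore finitely many possibilities for $(S,T)$ up to translation. So the infimum is attained by a finitely supported field, and $a>0$. Moving the four neighbors of a site outward by $\delta$ gives $a\le2\delta^2$. Since $a$ is nondecreasing in $r$ and $b$ is strictly decreasing, it remains to compare them at two radii.

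**The radius $1.11$.** Put $s=0.0545$ and $s'=0.0525$. Displace the sites of the path

$$(2,0),\ (1,0),\ (1,-1),\ (0,-1),\ (0,-2)$$

by $(s,0)$, $(-s,s')$, $(s',-s')$, $(-s',s)$, $(0,-s)$, respectively. Extend this by $\xi_{-x}=-\xi_x$. The edges of the two paths have squared lengths $(1+2s)^2+s'^2$ or $(1+2s')^2+(s+s')^2$. Both exceed $1.11^2$.

The four sites $\pm e_1,\pm e_2$ now have neighbors only among $0$ and $\pm(1,1)$. Thus $a\le4(s^2+s'^2)<0.0230<b$.

**The radius $1.12$.** Suppose that $\xi$ has a violator and energy at most $b$. Then $X:=\|\xi\|<0.2081$, while $r^2-1=0.2544$.

First suppose that some site has four stretched edges. Let $y$ be the component of $\xi$ along the unit field that moves its four neighbors radially. This field is an eigenvector of the Laplacian of the star with eigenvalue $1$, and the largest eigenvalue is $5$. Summing (1) gives the contradiction

$$1.0176\le4y+y^2+5(X^2-y^2)\le4X+X^2<0.88.$$

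So the stretched edges have maximum degree at most $3$, and their Laplacian has norm at most $6$. Sum (1) over $k$ of them that include $j$ pairs of consecutive collinear edges. In each such pair the linear terms at the shared site cancel, so

$$2\sqrt{2(k-j)}\,X+6X^2\ge0.2544\,k.$$

This fails for $(k,j)=(8,0)$, $(7,1)$ and $(6,2)$.

One of these three cases must occur. In each of the four axis directions, take an extreme site of $T$ and the next site in that direction. If the next site is outside $S$, we obtain an edge of $F'$. If it is in $S$, it has three edges in $F$, two of them collinear. If the second alternative occurs $j$ times, then $|F|\ge\max(8-j,3j)$. This yields the three cases for $j=0$, $j=1$ and $j\ge2$. Hence $a>b$ at $r=1.12$. ∎

### B. Preliminaries for Theorem 2

Fix $\tau=t+1$, and put

$$
\alpha=\min(a,b),\qquad \rho=e^{-\alpha/\sigma^2},\qquad q=e^{-b/\sigma^2},\qquad D=\lceil\sigma^{-4}\rceil .
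$$

We take $\sigma$ small. Constants $C$ depend only on $r$ and $\tau$. We write $X\lesssim Y$ for $X\le e^{o(1)/\sigma^2}Y$, which absorbs powers of $D$. *Negligible* means $O(e^{-3\tau/\sigma^2})$. Distances between sites are in the maximum norm.

Call $x$ *displaced* if $|\xi_x|>\frac13\min(r-1,\sqrt2-r)$. Two undisplaced users are linked exactly when they are grid neighbors. A *pattern* is an event on the displacements of a fixed finite set of sites that determines $G$ when all other sites are undisplaced.

**Lemma 1.**

1. *There is a pattern of probability $\gtrsim q$ that creates a diagonal of a given unit square, keeps the four sides of that square, and changes only links at the ends of the diagonal.*
2. *If $a<b$, there is a pattern of probability $\gtrsim\rho$ with no extra link and with violators of exactly one color.*

*Proof.* For part 1, move two opposite corners toward each other by slightly more than $(\sqrt2-r)/2$, so that no distance equals $r$. Take a small neighborhood of this field, including a collar of nearly unmoved sites.

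For part 2, let $\xi$ be a minimizer for $a$. Since $r\le1.12$, we have $\|\xi\|\le2\delta\le0.24$. Every grid edge is therefore tilted by an angle of sine less than $0.34$.

For an edge $e=xy$, let $\gamma_e$ be the field equal to $z_x-z_y$ at $x$, to $z_y-z_x$ at $y$, and to zero elsewhere. Any finite family of these fields is linearly independent. Indeed, the rightmost endpoint in the top row meets at most two of the edges, and they are not parallel, so we can induct.

Suppose that $\xi$ has minimal violators $S$ and $\tilde S$ of opposite colors, with edge sets $F$ and $\tilde F$ as in Appendix A. Then $\xi$ minimizes the energy subject to stretching $F$. By the Lagrange multiplier conditions, it is a nonnegative combination of the $\gamma_e$ with $e\in F$. The same holds for $\tilde F$. By independence, only edges of $F\cap\tilde F$ occur, and these join $S$ to $\tilde S$. In particular, $\xi$ vanishes outside $S\cup\tilde S$.

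Let $s$ be the rightmost site in the top row of $S\cup\tilde S$, say $s\in S$. The site $s+e_2$ has only one grid neighbor in $S$, so it is not in $T$. Its edge to $s$ is therefore stretched. But $\xi_s$ is a nonnegative combination of $z_s-z_{s-e_1}$ and $z_s-z_{s-e_2}$, so $\langle\xi_s,e_2\rangle\ge-0.34|\xi_s|$. The squared length of that edge is

$$|e_2-\xi_s|^2\le1+(0.68+0.24)|\xi_s|\le1+1.84\,\delta<r^2,$$

a contradiction.

Finally, multiply $\xi$ by a factor slightly larger than $1$. By convexity the stretched edges become strictly longer than $r$, and the others stay shorter. The energy stays below $b$, so there is no extra link. Take a small neighborhood as before, and let the factor tend to $1$. ∎

Let $\Lambda$ be the square of side $e^{2\tau/\sigma^2}$ around the origin. For a large constant $K$, call the configuration *tame* if:

- every user whose site or position is in $\Lambda$ has $|\xi_x|\le K$;
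- every square of side $D^5$ in $\Lambda$ has at most $K$ displaced sites.

By a union bound, tameness fails with negligible probability once $K$ is large enough. We also take $K$ larger than the sizes of the two patterns. The constructions below are made on the tame event, well inside $\Lambda$.

**Lemma 2 (Coordinates).** *All components of $G$ but one have size at most $C$. One can rename the users by a permutation of the sites, moving each by at most $C$, and choose a set of sites called holes, so that:*

1. *$G$ differs from the grid only in pairs that contain a hole, and every hole is within distance $C$ of a displaced site.*
2. *A user with no extra link within distance $D$ keeps its name.*
3. *For $s\ge D$, the unlabeled $Cs$-hop neighborhood of a user in the large component determines the holes and the names of the non-hole users within distance $s$, up to a symmetry of $\mathbb Z^2$.*

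*Proof.* Links join sites at distance at most $2K+2$. Surround each displaced site by a square of radius $2K+10$. Repeatedly replace two rectangles at distance less than $3$ by their bounding rectangle. By tameness, the resulting rectangles have bounded size.

Their complement $\Omega$ is connected, and $G$ agrees with the grid near each of its sites. Every other component lies in one rectangle. By detouring around rectangles, users of the large component at distance $s$ are within $Cs+C$ hops, and within $2s+C$ hops if $s\le D$.

We use the following rigidity fact. An injective adjacency-preserving map from a $3\times3$ block into the grid is the restriction of a unique lattice symmetry, because it maps unit squares to unit squares. Such symmetries agree along any connected set of block centers.

Choose a constant $k$ much larger than the preceding constants. Call $u$ *flat* if its $k$-hop ball is isomorphic, as a rooted graph, to a $k$-hop ball of the grid. By rigidity, there is a unique such isomorphism $\psi_u$ that fixes the blocks around the sites of $\Omega$ within distance $k/10$ of $u$. Put $\hat u=\psi_u(u)$. Since $u$ is a bounded number of hops from $\Omega$, the distance from $\hat u$ to $u$ is bounded independently of $k$.

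Let $u,u'$ be flat and within $\sqrt k$ hops. On the square of radius $k/10$ around $\hat u$, the map $\psi_{u'}\psi_u^{-1}$ is a lattice symmetry that fixes a block. It is therefore the identity, and $\hat u'=\psi_u(u')$. Flat users with equal or adjacent images are within $\sqrt k$ hops. Hence $u\mapsto\hat u$ is injective, and flat users are linked exactly when their images are adjacent. Moreover, any choice of isomorphism at one flat user extends uniquely along paths of flat users. This recovers $u\mapsto\hat u$ up to a lattice symmetry.

Sites farther than $2k$ from the rectangles are flat and satisfy $\hat u=u$. Cover the other sites by new bounded rectangles at mutual distance at least $k$. The flat users then form one large component and other components of bounded size. Call $u$ *outer* if its component of flat users has more than $D$ members.

Rename each outer user $u$ as $\hat u$, and call the unused sites holes. By injectivity, the renaming keeps outer users in their new rectangle. The remaining users of each rectangle can therefore be given the names of its holes. This proves parts 1 and 3.

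If there is no extra link nearby, the inclusion of the ball into the grid preserves adjacency, and rigidity gives $\hat u=u$. In that case we let the remaining users keep their names too. ∎

The scheduler can use Lemma 2 because of Whitney's theorem [16]: an isomorphism between line graphs of connected graphs with more than four vertices is induced by a unique graph isomorphism. Links in components with at most $D$ links simply select a maximum independent set of their conflict graph.

By splitting the link inputs, outer users can supply independent random variables to nearby sites and faces of $\mathbb Z^2$. These variables are independent of $\xi$. All arbitrary choices below are made at random with them, so the rules commute with lattice symmetries.

**Islands.** Group the holes into clusters by joining those within distance $D^2$. A cluster has at most $C$ holes. For each cluster, take the least $\ell\in\{D,1000D,1000^2D,\dots\}$ such that no distance between its holes lies in $(\ell,1000\ell]$. Then $\ell\le CD$, and being within distance $\ell$ is an equivalence relation on the cluster.

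Choose a random center in each class. The *island* $I$ and its *padding* $I^+$ are the squares of radii $2\ell$ and $400\ell$ around the center. Distinct paddings are at distance at least $D$. The *anchor* of $I$ is its center with probability $1/2$, and otherwise a uniformly random grid neighbor of the center.

Let $d(I)$ be the least number of interior users of $I$ missed by a matching of $G[I]$. Interior users have no link leaving $I$, so every matching of $G$ misses at least $d(I)$ of them.

Complete a matching that attains $d(I)$ by matching each uncovered boundary user outward. We call the result a *solution* of $I$. The *charge* of a solution $M$ is

$$
c=\sum_{\substack{xy\text{ grid edge}\\x\in I,\ y\notin I}}\chi(x)\Big(\mathbf 1_{xy\in M}-\frac14\Big)
=-\sum_{x\in I\text{ missed}}\chi(x)-\sum_{\substack{xy\in M\\x,y\in I}}\big(\chi(x)+\chi(y)\big). \tag{2}
$$

The second equality holds because the terms $\chi(x)/4$ in the first sum add up to $\sum_{x\in I}\chi(x)$. Deleting the dominoes that contain a hole from a horizontal tiling shows that $d(I)\le C$. By (2), charges are integers of size at most $C$. Choose a random solution $M_I$ with least $|c|$, and call its charge $c(I)$.

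An island is *plain* if no extra link is within distance $D$ of it. Then $G[I]$ is bipartite. Let $d_+(I)$ and $d_-(I)$ be the maxima of $|S|-|N(S)|$ over sets $S$ of black and of white interior users. Every matching misses at least $d_+$ black and $d_-$ white interior users.

Each bound is attained, by the deficiency form of Hall's theorem. They are attained simultaneously, by the Mendelsohn–Dulmage theorem: a set covered by some matching on one side of a bipartite graph and such a set on the other side are covered by a single matching [17]. So plain islands satisfy

$$
d=d_++d_-,\qquad c=d_--d_+. \tag{3}
$$

Let $d_x$ and $c_x$ be the values of $d$ and $c$ for the island anchored at $x$, and zero if there is none. To define them for all configurations, first set the displacements farther than $D^3$ from $x$ to zero, and put $d_x=c_x=0$ if the result is not tame around $x$. This changes nothing on the tame event. Write $\bar d=\mathbb E d_0$. Since islands are disjoint,

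$$
\iota^\star\ge\bar d-\text{negligible}. \tag{4}
$$

**Lemma 3.** *The pair $(d_x,c_x)$ depends only on variables within distance $D^3$ of $x$. We have $\mathbb Ec_x=0$ and $\mathbb P(c_x\ne0)\lesssim\rho$.*

*Suppose that a pattern of Lemma 1 occurs with no other displaced site within distance $2D^3$. The second pattern then gives a single island with $c\neq0$. The first gives a single island with $c=0$ that also has a solution of charge $-2\chi(x)$, where $x$ is an end of the diagonal.*

*Proof.* By translation invariance, the mean charge centered at $x$ is $\chi(x)m$ for some $m$. The anchor has either color with probability $1/2$, so $\mathbb Ec_x=0$.

An extra link at a pair of sites $x,y$ has probability at most $e^{-(|x-y|_2-r)^2/4\sigma^2}$. So $x$ anchors an island that is not plain with probability $\lesssim q$.

By (3), a plain island with $c\ne0$ has a violator, created by at most $C$ missing links. Their endpoints carry energy at least $a$. A chi-square tail bound and a union bound over $D^{O(1)}$ sets of endpoints give probability $\lesssim e^{-a/\sigma^2}$.

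The claim for the second pattern follows from (3). For the first, a horizontal tiling that uses two sides of the unit square shows that $d=c=0$. Alternatively, use the diagonal, pair off its two rows outward from its ends, and tile the other rows horizontally. By (2), this solution has charge $-2\chi(x)$. ∎

We call an island an *absorber* of sign $\pm$ if $c(I)=0$ and it has a solution of charge $\pm2$.

### C. Proof of Theorem 2: Upper Bound

For every exponent $t\in(0,\tau]$ we construct an $R$-hop scheduler with

$$
\iota(\Phi)\le\bar d+e^{o(1)/\sigma^2}\cdot
\begin{cases}
R^{-2}+\sqrt\rho/R,&\text{in all cases},\\
R^{-2},&\text{if }t>b-\alpha/2.
\end{cases} \tag{5}
$$

Together with (4), this gives the upper bounds on $g_\sigma$ in Theorem 2. In particular, if $a\ge b$, the first line gives $R^{-2}$ for $t\le b/2$ and the second gives it for $t>b/2$.

**Step 1: Balancing the charges.** Put $L=\lfloor R/D^2\rfloor$. In each of $D$ rounds, all sites draw fresh labels. A site with the largest label within distance $L$ becomes a leader, unless an earlier leader is within distance $L$.

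Leaders are more than $L$ apart. In each round, with probability at least $1/4$, the largest label within $2L$ of a given site lies within $L$ of it. So every site of $\Lambda$ has a leader within $2L$, except with negligible probability.

Assign each site to a nearest leader. The resulting *cell* contains the square of radius $L/2$ around its leader and lies in the square of radius $2L$. We condition on the cells, which are independent of the charges.

Fix a small $\eta>0$ and set

$$N=\big\lceil e^{\eta/\sigma^2}(1+L\sqrt\rho)\big\rceil,$$

so that $N/L\to0$. Split the plane into blocks of side $D^3$. By Lemma 3, the blocks fall into boundedly many classes within which they are independent. In each block $\sum|c_x|\le C$. The total charge of a cell has mean zero and variance $\lesssim\rho L^2$. Bernstein's inequality, applied to each class, shows that all cells have total charge at most $N$ in absolute value, except with negligible probability.

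Within distance $L/4$ of each leader, lay out $N$ square *slots* of side $\lambda=\lfloor L/(10\sqrt N)\rfloor$, in a square array with gaps $\lambda$. The leader cancels its total charge using at most one correction per slot:

- In general, it places fictitious charges $\pm1$, called *dummies*, in at most $N$ slots.
- If $t>b-\alpha/2$ and $\eta$ is small, then $q\lambda^2$ is exponentially large. By Lemmas 1 and 3, every slot contains absorbers of both signs, except with negligible probability. The leader switches absorbers to their solutions of charge $\pm2$ and needs at most one dummy.

Let $c'$ be the resulting charges. They sum to zero in every cell.

**Step 2: Transporting the charges.** For a site $x$, let $F_x$ be a unit flow from $x$ to the uniform distribution on the square of radius $L$ around its leader. To reach a target, it uses uniformly the shortest grid paths that stay within distance $2$ of the straight segment.

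An edge at distance $s$ from $x$ serves only targets in a sector of angle $O(1/s)$. Hence $|F_x(e)|\le C/(1+s)$, and $F_x(e)=0$ for $s>CL$. Since each cell is balanced, $\phi=\sum_xc'_xF_x$ has divergence $c'$.

Let $e$ be at distance at least $D$ from all anchors and dummies. The corrections $c'-c$ contribute at most $C/D+C\sqrt N/\lambda=o(1)$ to $\phi(e)$, because the slots are $\lambda$ apart.

For the original charges, consider the sum of $c_xF_x(e)$ over all $x$ at distance at least $D$ from $e$. A block at distance $s$ contributes a centered term of size at most $C/(D+s)$. The squares of these bounds sum to at most $C/D^2$. By Hoeffding's inequality, the sum exceeds $1/16$ in absolute value with probability at most $Ce^{-D^2/C}$.

So, except with negligible probability, $|\phi(e)|\le1/8$ on all such edges. Orient the grid edges from black to white, and set

$$w_e=\tfrac14+\phi(e).$$

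The weights at a site $x$ sum to the integer $1+\chi(x)c'_x$. Away from dummies, they lie in $[1/8,3/8]$ on every edge with an end outside the islands.

**Step 3: Attaching the island solutions.** For a function $u$ on faces, write $\nabla_eu=u(\text{left of }e)-u(\text{right of }e)$.

Consider an island with no dummy within distance $D$ of $I^+$. Its solution extends to cover the whole exterior of $I$: continue each row and column of $I$ outward with dominoes, and tile the four remaining quadrants. Let $w^I$ be the indicator of this extension.

Both $w^I$ and $w$ sum to one at each site of $I^+\setminus I$. By (2), they have the same flux out of $I$. Therefore $w^I-w=\nabla u$ on the edges that meet $I^+\setminus I$, for some real function $u$ on the adjacent faces. At most $20\ell$ edges leave $I$, so we can normalize $u$ to satisfy $|u|\le20\ell$ on the faces that touch $I$. Put

$$
\psi(f)=\Big(20\ell-\tfrac1{16}\operatorname{dist}(f,I)\Big)_+,\qquad
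\tilde u=\operatorname{median}(-\psi,u,\psi).
$$

Then $\nabla\tilde u\ge\min(\nabla u,-1/16)$, so $\tilde w=w+\nabla\tilde u$ is nonnegative. It sums to one at each site of $I^+\setminus I$. It equals $w^I$ on the edges leaving $I$, and equals $w$ near the boundary of $I^+$. Set $\tilde u=0$ outside the paddings.

**Step 4: Rounding.** Since $w$ has an integer sum at every site, there is a function $h$ from faces to $\mathbb R/\mathbb Z$ with $\nabla h\equiv w$. Give the faces independent standard complex Gaussians $\zeta_f$, and define

$$
Z(f)=\sum_{f'}\Big(1-\frac{|f-f'|_\infty}{L}\Big)_+\zeta_{f'}\,e^{-2\pi ih(f')},\qquad
\theta(f)=\frac{\arg Z(f^*)}{2\pi}.
$$

Here $f^*$ is a fixed face at the center of $I$ if $f$ touches $I^+$, and $f^*=f$ otherwise. Represent $\nabla_e\theta$ in $(-1/2,1/2]$, and put $H=h+\tilde u+\theta\pmod1$.

Links inside an island follow its solution. Any other link $e$ transmits if $0$ lies in the arc of $\mathbb R/\mathbb Z$ that starts at $H(\text{right of }e)$ and has length $\tilde w_e+\nabla_e\theta$. This arc ends at $H(\text{left of }e)$. A link is silent wherever the rule is undefined.

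The rule needs no global conventions. Adding a constant to $h$ leaves $h+\theta$ unchanged. Reversing the coloring or the orientation of the plane replaces $h$ by $-h$ and exchanges left and right. Each face attaches $\zeta_f$ to one of the two sign conventions at random, and $\bar\zeta_f$ to the other. A reversal then replaces $H$ by $-H$ and preserves every decision.

All data used lie within distance $CDL$. By Lemma 2, this is an $R$-hop scheduler.

Call a user *safe* if, within distance $D^2$ of it, there is no dummy and no edge with $|\nabla\theta|>1/16$. Consider a site outside the islands that is safe or adjacent to a safe site.

- The four increments of $\theta$ around it sum to an integer of absolute value less than one, hence to zero.
- The increments vanish on edges that meet a padding. On all other edges, $\tilde w=w\ge1/8$.

So its four arcs are consecutive, have nonnegative lengths, and have total length one. Almost surely, exactly one of its links transmits. On edges leaving an island, the length is $w^I\in\{0,1\}$, so the rule agrees with the island's solution. Thus a safe user is idle only if it is one of the $d(I)$ users missed in an island. These users have density $\bar d$, up to a negligible error.

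It remains to bound the probability of being unsafe. Given everything except $\zeta$, the variables $\zeta_{f'}e^{-2\pi ih(f')}$ are independent standard complex Gaussians. At faces a distance $s$ apart, the values of $Z$ have correlation $\varrho\ge1-Cs^2/L^2$. Their ratio is distributed as $\varrho+\sqrt{1-\varrho^2}\,Z_1/Z_2$, where $Z_1,Z_2$ are independent standard complex Gaussians. Since $\mathbb P(|Z_1/Z_2|>y)=1/(1+y^2)$ and $s\le CD$,

$$
\mathbb P\big(|\nabla_e\theta|>1/16\big)\le Cs^2/L^2\le CD^2/L^2. \tag{6}
$$

Dummies have density at most $N/L^2$ in the general case and $1/L^2$ in the second case. A union bound over the $D^2$-neighborhood, followed by $\eta\to0$, proves (5). ∎

### D. Proof of Theorem 2: Lower Bound

Let $G^n$ be the noisy grid on the $n\times n$ torus, with $RD\le n\le RD^7$. It is tame except with negligible probability. On that event, the neighborhood that decides whether a user is idle does not wrap around the torus. So every $R$-hop scheduler satisfies

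$$\iota(\Phi)\ge n^{-2}\,\mathbb E\operatorname{def}(G^n)-\text{negligible}.$$

Put $Y=\sum_xd_x$. Then $\mathbb EY=n^2\bar d$, and $\operatorname{def}(G^n)\ge Y$ on the tame event. Applying (5) with the exponent $\tau>b-\alpha/2$ gives $\iota^\star\le\bar d+e^{-(2\tau-o(1))/\sigma^2}$. Therefore

$$
g_\sigma(R)\ge n^{-2}\,\mathbb E\big[(\operatorname{def}(G^n)-Y)\mathbf 1_{\rm tame}\big]-e^{-(2\tau-o(1))/\sigma^2}. \tag{7}
$$

To obtain independence, pack the torus with order $n^2/D^8$ disjoint squares of side $6D^4$. Each has a concentric *middle* of side $4D^4$ and *core* of side $2D^4$. Call a square *sealed* if it has at most $K$ displaced sites, all in the core and all with $|\xi_x|\le K$. Squares are sealed independently, each with probability $1-o(1)$.

Condition on the set of sealed squares and on all variables outside their middles. The values $d_x,c_x$ have range $D^3$ and vanish away from displaced sites. So $Y$ and $Q=\sum_xc_x$ take the form

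$$
Y=\text{const}+\sum_iY_i,\qquad Q=\text{const}+\sum_iQ_i,
$$

with one independent, identically distributed term for each sealed square.

**Parity gives $g_\sigma(R)\gtrsim R^{-2}$.** For odd $n$, the number $\operatorname{def}(G^n)$ is odd. It therefore exceeds $Y$ whenever the torus is tame and $Y$ is even. By (7), it suffices to find an odd $n$ with $\mathbb P(Y\text{ even})\ge1/3$.

Group the displaced sites by joining those within distance $3D^3$. Call a group *odd* if it has at most $K$ sites, all with $|\xi_x|\le K$, and the $d_x$ near it have an odd sum. Let $\pi_0$ be the probability that the origin belongs to an odd group. Let $n_0$ be the least odd integer with $n_0\ge RD$.

If $n_0^2\pi_0\le1/2$, take $n=n_0$. With probability at least $1/2-o(1)$, the torus is tame and has no odd group, so $Y$ is even.

Otherwise take an odd $n$ close to $n_0D^5$. With high probability there are at least $4n_0^2$ sealed squares. The event that a given set is an odd group depends only on variables within distance $3D^3$ of that set. Conditionally on this event, the rest of a surrounding square is undisplaced with probability $1-o(1)$. Thus $\pi=\mathbb P(Y_i\text{ odd})$ is at least $\pi_0/2$. Also $\pi=o(1)$, since most sealed squares have no displaced site.

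The conditional expectation of $(-1)^Y$ therefore has absolute value at most $(1-2\pi)^{4n_0^2}\le e^{-2}$. Again $\mathbb P(Y\text{ even})\ge1/3$.

**Imbalance gives $g_\sigma(R)\gtrsim\sqrt\rho/R$ when $a/2<t<b-a/2$.** Take an even $n$ close to $RD$. Let $X$ be the number of extra links, so that $\mathbb EX\lesssim n^2q$.

In any matching, the numbers of missed black and white users differ by at most $2X$. On the tame event they are at least $\sum d_+$ and $\sum d_-$, where the sums run over plain islands. By (3),

$$
\operatorname{def}(G^n)\ge2\max\Big(\sum d_+,\sum d_-\Big)-2X
=\sum_{\rm plain}d(I)+\Big|\sum_{\rm plain}c(I)\Big|-2X .
$$

At most $CX$ islands are not plain. Hence $\operatorname{def}(G^n)-Y\ge|Q|-CX$.

Reflecting a square of even side exchanges the colors, so the integer $Q_i$ is symmetric. By Lemmas 1 and 3, $\mathbb P(Q_i\ne0)\gtrsim\rho$. Adding a constant to a symmetric variable cannot reduce its mean absolute value. Khintchine's inequality then gives

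$$
\mathbb E|Q|\ge C^{-1}\,\mathbb E\sqrt{\#\{i:Q_i\ne0\}}\gtrsim n\sqrt\rho .
$$

The last step uses that $n^2\rho$ is exponentially large, because $t>a/2$.

Since $t<b-a/2$, the quantity $n\sqrt\rho$ is exponentially larger than $n^2q$. Since $|Q|\le Cn^2$, configurations that are not tame contribute negligibly to (7). Thus (7) gives $g_\sigma(R)\gtrsim\sqrt\rho/R$, which completes the proof of Theorem 2. ∎

### E. Proof of Theorem 3

On the grid, $\iota^\star=0$. A torus of odd side $2R+11$ has the same neighborhoods as the grid up to the radius that decides idleness, and it always has an idle user. Hence $g_0(R)\ge(2R+11)^{-2}$.

For the upper bound, use Step 4 of Appendix C with $w\equiv1/4$, no islands, and $L$ a small multiple of $R$. A user can be idle only if an edge within distance $2$ has $|\nabla\theta|>1/16$. By (6) with $s=1$, this has probability $O(R^{-2})$.

Parts 1 and 2 now follow from Theorems 1 and 2. ∎
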